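# Convergence Monitoring Gives PDHG the Rate of the Best Step Size Sequence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The speed of the primal-dual hybrid gradient method (PDHG) depends strongly on its two step sizes. Fercoq proposed to tune them by watching the observed rate of convergence. He proved that, under a safeguard, the feasibility and optimality gaps still tend to zero, and left open whether monitoring can be proved to speed the method up. We give a monitoring rule for which it can. The rule changes nothing in PDHG but the step sizes. Whenever a saddle point exists, the iterates converge to one and the gaps of the last iterate are $O(1/\sqrt k)$. Moreover, the asymptotic linear rate is at least as good as the local rate of every admissible step size sequence, constant or not, even one designed with full knowledge of the problem. In a second part, we let the algorithm return to its best iterate and obtain a finite-time bound whose leading term is that of the best candidate, with constant one. This bound extends to randomized methods such as PURE-CD.

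## 1. Introduction

PDHG [CP11, Con13, Vu13] converges for a whole region of primal and dual step sizes, but its speed varies by orders of magnitude over this region. Solvers therefore adjust the step sizes during the run. The classical analyses require the adjustments to be summable [GLY15, LT19, CDE+24], so that adaptation fades out.

Fercoq [Fer24] removed this restriction. His method estimates the rate of convergence from residual norms and moves the step sizes in the direction that improves it. Suppose that they change by a factor $r>1$ only after the squared residual has been multiplied by at most $\delta$, with $\delta r<1$. His Theorem 1 states that the feasibility and optimality gaps then tend to zero. The proof bounds a smoothed gap by $O(k^{-\beta})$, where
$$\beta=\frac{\log(1/(\delta r))}{2\log(r/\delta)}<\frac12 .$$
It gives neither convergence of the iterates nor a linear rate. Proving that adaptation leads to a faster algorithm is the first open question in his conclusion.

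Other work addresses related goals.

- Xiao and Razaviyayn [XR26] allow non-summable changes of the ADMM penalty within a compact interval. Assuming bounded iterates, they bound the best residual by $O(k^{-1/4})$. Their main regret bound concerns surrogate losses along the realized trajectory.
- Zhang, Gao and Udell [ZGU26] learn a matrix that multiplies the fixed-point residual of a splitting method, and obtain superlinear convergence in locally affine cases. Their analysis keeps the step size fixed and needs a twice differentiable term.
- Parameter searches reach the worst-case complexity of a problem class, up to constant or logarithmic factors. See [RG22, ACN23] for restarts and [KMZ26] for strongly convex-concave problems.
- Bandit methods can tune a solver across a sequence of instances [KCBT23]. See also [BPMS26] on hedging between algorithms.

We know of no earlier rule that attains the exact rate of the best step sizes on a general convex instance.

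Our main result, Theorem 1, provides such a rule. As in [Fer24], the step sizes may change forever and over an unbounded range. The conclusion is stronger in three ways: the iterates converge, the exponent $\beta$ becomes $1/2$, and the linear rate matches that of the best step size sequence with no loss in the exponent. We assume no strong convexity, uniqueness or non-degeneracy. On quadratic problems the rule reaches the minimal spectral radius, which is the target set in [Fer24], and it can do strictly better.

A new rule is needed for this. We show in Section 3 that the safeguard of [Fer24] permits the loss of linear convergence, and that a local search on the spectral radius can stall arbitrarily far from the best rate.

Theorem 2 is a finite-time counterpart of Theorem 1. If one candidate in a list reduces the residual by a factor $e^{-\mu}$ per iteration, up to a constant, we reach precision $\epsilon$ in $(1+o(1))\mu^{-1}\log(1/\epsilon)$ iterations, with a quantified remainder. Theorem 3 treats randomized candidates.

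Several ingredients are borrowed. Monitoring the rate is the idea of [Fer24]. Running the candidate with the best optimistic estimate is the principle of upper confidence bounds [ACF02], and working through a countable list recalls universal search [Lev73]. Our safeguard is of the kind used for Anderson acceleration in [ZOB20]. Sharing the best iterate appears in [RG22], and Halpern's iteration is applied to PDHG in [LY24]. The key new step is Lemma 4, which bounds the number of disappointing trials without any model for the behavior of bad candidates.

## 2. Problem, notation and primal-dual algorithm

We study the problem
$$\min_x\max_y\; L(x,y)=f(x)+f_2(x)+\langle Ax,y\rangle-g^*(y) \tag{1}$$
in finite-dimensional Euclidean spaces. The functions $f$ and $g$ are proper, convex and lower semicontinuous, and $f_2$ is convex with $L_f$-Lipschitz gradient. We write $z=(x,y)$. The saddle points are the zeros of $F=M+B$, where
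$$M(z)=(\partial f(x)+A^\top y)\times(\partial g^*(y)-Ax),\qquad B(z)=(\nabla f_2(x),0).$$
We assume that their set $Z_*$ is nonempty, and write $\operatorname{dist}(z)$ for the distance from $z$ to $Z_*$.

A *pair* is a couple $(z,v)$ with $v\in F(z)$, and $\|v\|$ is its *residual*. A zero residual means that the problem is solved, so we disregard this case when taking logarithms.

### 2.1 Vũ–Condat algorithm

The admissible step sizes form the open set
$$\Theta=\{\theta=(\tau,\sigma):\ \tau,\sigma>0,\ \sigma\tau\|A\|^2+\tau L_f/2<1\}.$$
One iteration $z^+=T_\theta z$ of PDHG is
$$y^+=\operatorname{prox}_{\sigma g^*}(y+\sigma Ax),\qquad x^+=\operatorname{prox}_{\tau f}\big(x-\tau\nabla f_2(x)-\tau A^\top(2y^+-y)\big).$$
Define
$$V_\theta=\begin{pmatrix}\tau^{-1}I&A^\top\\A&\sigma^{-1}I\end{pmatrix}\succ0,\qquad \chi(\theta)=(1+L_f+\|V_\theta\|)\,\|V_\theta^{-1}\|\ge1 .$$
The iteration is equivalent to
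$$V_\theta(z-z^+)-Bz\in M(z^+). \tag{2}$$
Hence the fixed points of $T_\theta$ are the saddle points. Each iteration also yields a pair $(z^+,v^+)$, where
$$v^+=V_\theta(z-z^+)+Bz^+-Bz,\qquad \|v^+\|\le(L_f+\|V_\theta\|)\,\|z^+-z\|. \tag{3}$$
This is the residual used in [GLY15, Fer24]. The next lemma collects standard estimates.

**Lemma 1.** *Let $\theta,\theta'\in\Theta$, $V=V_\theta$ and $V'=V_{\theta'}$.*

*(a) Let $\lambda=1-\frac{\tau L_f}{2(1-\sigma\tau\|A\|^2)}>0$. For $u=z-z'$ and $u^+=T_\theta z-T_\theta z'$,*
$$\|u^+\|_V^2+\lambda\|u-u^+\|_V^2\le\|u\|_V^2 .$$

*(b) For every pair $(z,v)$,*
$$\|z^+-z\|_V\le\|V^{-1}\|^{1/2}\|v\|\qquad\text{and}\qquad\|z^+-z\|+\|v^+\|\le\chi(\theta)\|v\|.$$

*(c) For every $z$, $\|T_{\theta'}z-T_\theta z\|\le\|V'^{-1}\|\,\|V-V'\|\,\|T_\theta z-z\|$.*

*Proof.* (a) By (2), the monotonicity of $M$ and the cocoercivity of $\nabla f_2$,
$$\|u\|_V^2-\|u^+\|_V^2-\|u-u^+\|_V^2=2\langle V(u-u^+),u^+\rangle\ge2\langle Bz-Bz',u^+\rangle\ge-\tfrac{L_f}{2}\|u_x-u_x^+\|^2 .$$
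It remains to use $\|u-u^+\|_V^2\ge(\tau^{-1}-\sigma\|A\|^2)\|u_x-u_x^+\|^2$.

(b) Since $v-Bz\in M(z)$, monotonicity and (2) give $\|z-z^+\|_V^2\le\langle v,z-z^+\rangle$. This implies the first bound, as well as $\|z^+-z\|\le\|V^{-1}\|\|v\|$. Now apply (3).

(c) Put $a=T_\theta z$ and $a'=T_{\theta'}z$. Monotonicity gives $\langle V(z-a)-V'(z-a'),a-a'\rangle\ge0$. This reads $\|a-a'\|_{V'}^2\le\langle(V-V')(z-a),a-a'\rangle$, and the claim follows. ∎

### 2.2 Feasibility and optimality gaps

On bounded sets, the residual controls the two gaps considered in [Fer24].

**Lemma 2.** *Let $(z,v)$ be a pair, let $z_*\in Z_*$ and let $P^*$ be the optimal value. Then $\operatorname{dist}(Ax,\operatorname{dom}g)\le\|v\|$. If $g$ is $M_g$-Lipschitz on its domain and $w$ is the projection of $Ax$ on $\operatorname{dom}g$, then*
$$|f(x)+f_2(x)+g(w)-P^*|\le(\|z-z_*\|+\|y_*\|+M_g)\,\|v\| .$$

*Proof.* Write $v=(p,d)$ and $u=Ax+d$. Then $y\in\partial g(u)$, so $u\in\operatorname{dom}g$, which proves the first claim. We also have $p-A^\top y\in\partial(f+f_2)(x)$. The subgradient inequalities at $(x_*,Ax_*)$ and at $(x,u)$ give
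$$\langle y_*,d\rangle\le f(x)+f_2(x)+g(u)-P^*\le\langle v,z-z_*\rangle+\langle y_*,d\rangle .$$
Finally $\|w-u\|\le\|d\|$, because the projection is nonexpansive. ∎

As in [Fer24], statements on the optimality gap are understood under this Lipschitz assumption. It is used nowhere else.

### 2.3 Linear convergence rate

A *schedule* is a sequence $(\theta_k)_{k\ge0}$ in $\Theta$. We say that it *has rate $\rho\in(0,1)$ at $z_*\in Z_*$* if there are a constant $C$ and a neighborhood $U$ of $z_*$ such that the iterates $z_{k+1}=T_{\theta_k}z_k$ satisfy
$$\operatorname{dist}(z_k)\le C\rho^k\operatorname{dist}(z_0)\qquad\text{for all }z_0\in U,\ k\ge0. \tag{4}$$
Let $\rho_*(z_*)$ be the infimum of these rates over all schedules, and $\rho_c(z_*)$ the infimum over constant schedules. An empty infimum is set to $1$. These two numbers are our benchmarks.

**Lemma 3.** *Suppose that a schedule $(\theta_k)$ satisfies (4).*

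*(a) There is $\kappa$ such that $\operatorname{dist}(z)\le\kappa\|v\|$ for every pair with $z\in U$.*

*(b) If the schedule takes finitely many values, there is $c$ such that $\|v_k\|\le e^c\rho^k\|v_0\|$ for all $k$ and all initial pairs with $z_0\in U$.*

*(c) Every constant schedule has some rate $\bar\rho<1$ at $z_*$.*

*(d) For every $\rho'\in(\rho,1)$ there are $N$ and $\zeta>0$ such that every $N$-periodic schedule $(\theta'_k)$ with $\max_{k<N}\|\theta'_k-\theta_k\|\le\zeta$ has rate $\rho'$ at $z_*$.*

*Proof.* Fix a compact subset of $\Theta$. By Lemma 1 and (3), there is $\Gamma\ge1$ such that, for $\theta,\theta'$ in this subset, $T_\theta$ is $\Gamma$-Lipschitz and
$$\begin{aligned}\operatorname{dist}(T_\theta z)&\le\Gamma\operatorname{dist}(z),\\ \|T_\theta z-z\|+\|v^+\|&\le\Gamma\operatorname{dist}(z),\\ \|T_{\theta'}z-T_\theta z\|&\le\Gamma\|\theta'-\theta\|\operatorname{dist}(z).\end{aligned} \tag{5}$$
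Here we used that $T_\theta$ fixes the projection of $z$ on $Z_*$.

(a) Choose $N$ with $C\rho^N\le1/2$. Then $\operatorname{dist}(z_0)\le2\|z_N-z_0\|$. Applying Lemma 1(b) $N$ times bounds the right-hand side by a constant multiple of $\|v_0\|$.

(b) For $k\ge1$, (5), (4) and (a) give $\|v_k\|\le\Gamma\operatorname{dist}(z_{k-1})\le\Gamma C\kappa\rho^{k-1}\|v_0\|$.

(c) Let $\theta\in\Theta$ and $V=V_\theta$. A small $V$-ball centered at $z_*$ lies in $U$ and is invariant under $T_\theta$. On this ball, (a) and (3) give $\operatorname{dist}_V(z^+)\le C'\|z^+-z\|_V$ for some $C'>0$. Lemma 1(a) gives
$$\operatorname{dist}_V(z^+)^2+\lambda\|z^+-z\|_V^2\le\operatorname{dist}_V(z)^2 .$$
So each iteration divides $\operatorname{dist}_V^2$ by at least $1+\lambda/C'^2$.

(d) Choose $N\ge1$ with $C\rho^N\le\rho'^N/2$, and take $\Gamma$ for a compact neighborhood of $\{\theta_0,\dots,\theta_{N-1}\}$. Let $z'_k$ be the iterates of the perturbed schedule from the same point $z_0\in U$. For small $\zeta$ and $k<N$,
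$$\|z'_{k+1}-z_{k+1}\|\le\Gamma\|z'_k-z_k\|+\Gamma^{k+1}\zeta\operatorname{dist}(z_0).$$
Thus $\|z'_N-z_N\|\le N\Gamma^N\zeta\operatorname{dist}(z_0)$. For $\zeta$ small enough, it follows that $\operatorname{dist}(z'_N)\le\rho'^N\operatorname{dist}(z_0)$ for all $z_0\in U$.

One period moves its starting point by at most $N\Gamma^N$ times the distance of that point to $Z_*$. As long as the periods start in $U$, the total displacement is therefore at most $N\Gamma^N\operatorname{dist}(z_0)/(1-\rho'^N)$. If $z_0$ is close enough to $z_*$, induction shows that all periods start in $U$. Hence $\operatorname{dist}(z'_{iN})\le\rho'^{iN}\operatorname{dist}(z_0)$ for all $i$, and (5) covers the intermediate iterates. ∎

## 3. Quadratic case

When $L$ is quadratic, $T_\theta$ is affine. By Lemma 1(a), the eigenvalue $1$ of its linear part is semisimple if it is present, and all other eigenvalues lie in the open unit disc. Let $\varrho(\theta)$ be the largest modulus of these other eigenvalues. The constant schedule $\theta$ has every rate in $(\varrho(\theta),1)$, so
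$$\rho_*\le\rho_c\le\inf_{\theta\in\Theta}\varrho(\theta).$$
The right-hand side is the minimal spectral radius sought in [Fer24]. Three examples, all with $f_2=0$, explain the design of our rule.

### 3.1 A decreasing residual does not preserve linear convergence

**Proposition 1.** *Let $L=(x^2-y^2)/2$, $z_0=(1,0)$, $r>1$ and $0<\delta<1/r$. There are step sizes allowed by the safeguard of [Fer24, Theorem 1] for which $x_k\ge k^{-O(1)}$ as $k\to\infty$.*

*Proof.* Choose $m$ with $4^{1-m}\le\delta$. In epoch $l\ge0$, use $(\tau,\sigma)=(r^{-l},r^l)$ for $\lceil mr^l\rceil$ iterations. Then
$$y_k=0,\qquad x_{k+1}=x_k/(1+\tau),\qquad \|z_{k+1}-z_k\|_{V_\theta}^2=\tau x_{k+1}^2 .$$
Each epoch divides $x$ by a number between $2^m$ and $e^{m+1}$. From one epoch to the next, the squared residual is thus multiplied by at most $4^{1-m}\le\delta$. This holds whether one compares their first or their last iterations. Yet only $O(\log k)$ epochs have begun by iteration $k$. ∎

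### 3.2 The spectral radius has bad local minima

**Proposition 2.** *Let $\theta(s)=(s/2,1/(2s))$, $\mu(s)=-\log\varrho(\theta(s))$ and*
$$L=\tfrac{\eta^2}{2}x_1^2+\eta x_1y_1-\tfrac{\eta^2}{2}y_1^2+x_2y_2+\tfrac\eta2x_3^2 .$$
*Fix $r>1$ and let $\eta\to0$. Consider a search that starts at $s=\sqrt\eta$, changes $s$ by factors in $[1/r,r]$, and keeps a change only if $\varrho$ does not increase. It only reaches values with $\mu(s)=O(\eta^{3/2})$, whereas $\mu(1/\eta)\sim\eta/4$.*

*Proof.* For a block $\frac q2x^2+axy-\frac{q'}2y^2$, the eigenvalues are the roots of
$$(1+\tau q)(1+\sigma q')X^2-(2+\tau q+\sigma q'-2\tau\sigma a^2)X+1-\tau\sigma a^2 .$$
The discriminant is $(\tau q+\sigma q')^2-4\tau\sigma(1-\tau\sigma a^2)(a^2+qq')$. It is negative for the second block. For the first block, it is negative when $\eta\le s\le1/\eta$. Taking the product of the roots, we obtain
$$\mu(s)\le\min\Big\{\tfrac12\log\frac{(1+s\eta^2/2)(1+\eta^2/(2s))}{1-\eta^2/4},\ \tfrac12\log\tfrac43,\ \log(1+s\eta/2)\Big\},$$
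with equality on $[\eta,1/\eta]$. Hence $\mu(\sqrt\eta)\sim\eta^{3/2}/4$ and $\mu(1/\eta)\sim\eta/4$. Moreover $\mu=O(\eta^{3/2})$ on $(0,1]$ and $\mu=O(\eta^2)$ on $[1,r]$. For small $\eta$, the search can neither enter $[1,r]$ nor jump over it. ∎

### 3.3 Schedules can beat all constant step sizes

**Proposition 3.** *For $L=x_1y_1+(x_2^2-y_2^2)/2$, we have $\rho_c\ge1/2$ and $\rho_*=0$.*

*Proof.* An iteration divides $x_2$ by $1+\tau$ and $y_2$ by $1+\sigma$. Since $\tau\sigma<1$, this gives $\rho_c\ge1/2$.

Now repeat the four steps $(m,\frac1{2m})$, $(\frac1{2m},m)$, $(t,t)$, $(t,t)$, with $t<1$. One period divides both $x_2$ and $y_2$ by at least $1+m$. On $(x_1,y_1)$, the step $(t,t)$ acts by the matrix $\left(\begin{smallmatrix}1-2t^2&-t\\t&1\end{smallmatrix}\right)$, whose square tends to $0$ as $t\to1$. So for $t$ close to $1$, the matrix of a whole period has norm at most $1/(1+m)$. Let $m\to\infty$. ∎

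## 4. Adaptive step sizes for general convex-concave problems

### 4.1 Convergence monitoring

By Proposition 2, the search has to be global. Outside the quadratic case there is a further difficulty: step sizes may look excellent for a long time and then slow down. We therefore keep an optimistic estimate of the speed of each candidate, and interrupt a candidate as soon as it falls behind its estimate.

A *candidate* is a procedure that starts from a pair $(z,v)$ and produces one pair $(z_n,v_n)$ per iteration. PDHG with a given schedule is an example. The *gain* after $n$ iterations is
$$G_n=\log\big(\|v\|/\|v_n\|\big),\qquad G_0=0 .$$
Candidates are numbered $j=1,2,\dots$. A *test* $(j,b)$ consists of a candidate and a tolerance $b\ge1$, which absorbs transients and oscillations.

> **Algorithm 1: Monitor**
>
> Input: a current pair, a budget of $K$ iterations, a finite set of tests, and a floor for each test.
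>
> Give every test the estimate $\nu=+\infty$. A test is *active* while its estimate is at least its floor.
>
> While the budget is not exhausted and some test is active:
>
> 1. Select an active test $(j,b)$ with the largest estimate $\nu$.
> 2. *Trial:* start candidate $j$ afresh from the current pair. Stop at the first $n\ge1$ with $G_n<\nu n-2b$, or when the budget is exhausted.
> 3. Replace the estimate of this test by $\nu'=(G_n+b)/n$, and update the current pair.

In this section, the current pair is always the last one computed.

Fix $\mu>0$ and $t\le K$. We consider the first $t$ iterations of a call, cutting the running trial at time $t$. A trial of length $n$ is *slow* if $G_n<\mu n$. Its *excess* is $\xi=\nu-\mu$, where $\nu$ is the estimate with which it started.

**Lemma 4.** *Suppose that some test $(j_*,b_*)$ has a floor at most $\mu$, and that its trials satisfy $G_n\ge\mu n-b_*$ throughout the first $t$ iterations. Then:*

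*(a) The call lasts at least $t$ iterations, and every trial among them starts with $\nu\ge\mu$.*

*(b) For any test $(j,b)$, list its slow trials in order and remove the first and the last. The remaining excesses lie in $(1/K,b)$, and each is less than half the preceding one.*

*Proof.* By step 3, the estimate of $(j_*,b_*)$ never falls below $\mu$. This test thus stays active, and step 1 gives (a).

A trial that ends by the stopping inequality satisfies
$$\nu-\nu'>b/n. \tag{6}$$
In particular, estimates decrease. Consider a slow trial of $(j,b)$ other than the last one, and put $\xi'=\nu'-\mu$. The test is selected again later, so (6) holds, and $\xi'\ge0$ by (a). Since the trial is slow, $\xi'<b/n$. Combining this with (6) gives
$$\xi'<b,\qquad \xi>\xi'+b/n>2\xi',\qquad \xi>b/n\ge1/K .$$
The next slow trial of the same test has excess at most $\xi'$. This proves (b). ∎

The lemma assumes nothing about the other candidates. They may be tried many times, but each test can disappoint only a logarithmic number of times.

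### 4.2 The adaptive algorithm

Fix reference step sizes $\bar\theta\in\Theta$, a number $\Delta>0$, and a countable list of periodic schedules. The first schedule in the list is the constant one, $\bar\theta$. Let $\chi_j$ be the largest value of $\chi$ along schedule $j$.

> **Algorithm 2: PDHG with monitored step sizes**
>
> The iterates are $z_{k+1}=T_{\theta_k}z_k$, with $\theta_0=\theta_1=\bar\theta$.
>
> Phase $l\ge1$ consists of the iterations $2^l\le k<2^{l+1}$. In this phase:
>
> 1. Take the step sizes proposed by Algorithm 1, with budget $K=2^l$, floors $-\infty$, and the tests $(j,l)$ such that $j\le l$ and $\chi_j\le2^l\chi_1$.
> 2. If the proposal $\theta$ for iteration $k$ has $\chi(\theta)\|v_k\|>\Delta/k^2$, use $\bar\theta$ for this iteration and for the rest of the phase.

No iterate is discarded, averaged or recomputed. Beyond PDHG, the algorithm needs the norm of (3) and $O(\log k)$ scalar estimates.

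### 4.3 Convergence with varying step sizes

We first analyze the safeguard. The next lemma does not depend on where the proposals come from. It applies equally to residual balance and to the proposals of [Fer24].

**Lemma 5.** *Let $\theta_0=\bar\theta$. Suppose that for each $k\ge1$, either $\theta_k=\bar\theta$, or $\theta_k\in\Theta$ and $\chi(\theta_k)\|v_k\|\le\Delta/k^2$. Then $(z_k)$ converges to a saddle point, and for $k\ge2$,*
$$\|v_k\|\le C\,\frac{\operatorname{dist}(z_0)+\Delta}{\sqrt k},$$
*where $C$ depends only on $\bar\theta$, $\|A\|$ and $L_f$.*

*Proof.* Let $V=V_{\bar\theta}$. When $\theta_k\ne\bar\theta$, Lemma 1(b) gives
$$\|z_{k+1}-z_k\|+\|v_{k+1}\|\le\Delta/k^2. \tag{7}$$
Together with Lemma 1(a), this shows that for all $z'\in Z_*$ and $k\ge1$,
$$\|z_{k+1}-z'\|_V\le\|z_k-z'\|_V+\|V\|^{1/2}\Delta/k^2 .$$
So $\|z_k-z'\|_V$ converges, and $\operatorname{dist}_V(z_k)\le D:=\operatorname{dist}_V(z_0)+2\|V\|^{1/2}\Delta$.

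Let $k\ge2$ and $i=\lfloor k/2\rfloor$. By Lemma 1(a), the $V$-lengths of consecutive reference steps do not increase. There are two cases.

Suppose first that $\theta_i=\dots=\theta_{k-1}=\bar\theta$. Summing Lemma 1(a), with $z'$ the $V$-projection of $z_i$ on $Z_*$, gives $\lambda(k-i)\|z_k-z_{k-1}\|_V^2\le D^2$. The bound on $\|v_k\|$ follows from (3).

Otherwise, let $i'$ be the last index in $[i,k-1]$ with $\theta_{i'}\neq\bar\theta$. Lemma 1(b), the monotonicity of the step lengths and (3) give $\|v_k\|\le\chi(\bar\theta)\|v_{i'+1}\|$. By (7), this is at most $9\chi(\bar\theta)\Delta/k^2$.

Thus $v_k\to0$. The sequence $(z_k)$ is bounded and the graph of $F$ is closed, so $(z_k)$ has a cluster point $z_*\in Z_*$. Since $\|z_k-z_*\|_V$ converges, its limit is $0$. ∎

**Theorem 1.** *Assume only that (1) has a saddle point. Let $(z_k)$ be generated by Algorithm 2, with any $z_0$, $\bar\theta$ and $\Delta$.*

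*(a) The iterates converge to a saddle point $z_*$. The residual, the feasibility gap and the optimality gap of $z_k$ are $O(1/\sqrt k)$.*

*(b) If a schedule in the list has rate $\rho$ at $z_*$, then*
$$\|z_k-z_*\|+\|v_k\|\le\rho^k\exp\big(O(\log^4k)\big).$$

*(c) If the list contains all constant schedules with rational entries, then*
$$\limsup_{k\to\infty}\|z_k-z_*\|^{1/k}\le\rho_c(z_*).$$
*If it contains all periodic schedules with rational entries, then*
$$\limsup_{k\to\infty}\|z_k-z_*\|^{1/k}\le\rho_*(z_*).$$

*Proof.* Part (a) follows from Lemmas 5 and 2.

(b) Let $j_*$ be the index of the schedule and let $\mu=-\log\rho$. By Lemma 3(b) and (c), there are a neighborhood $U$ of $z_*$ and constants $c,\bar\mu>0$ with the following property. From any pair whose point lies in $U$, schedule $j_*$ has $G_n\ge\mu n-c$ and the reference schedule has $G_n\ge\bar\mu n-c$.

Take $l$ so large that $l\ge c$, that $(j_*,l)$ is among the tests, and that all iterates of phase $l$ lie in $U$. Suppose that the first $t$ iterations of the phase follow the proposals. Lemma 4 applies to them. So each of the at most $l$ tests has at most
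$$3+\log_2(l2^l)\le2l+3$$
slow trials.

A trial of length $n$ was not stopped after $n-1$ iterations, hence $G_{n-1}\ge\mu(n-1)-2l$. By Lemma 1(b), its last iteration multiplies the residual by at most $2^l\chi_1$. Therefore
$$\mu n-G_n\le\mu+3l+\log\chi_1 .$$
Trials that are not slow have $\mu n-G_n\le0$. The gains of successive trials add up, so
$$\log\frac{\|v_{2^l}\|}{\|v_{2^l+t}\|}\ge\mu t-l(2l+3)(\mu+3l+\log\chi_1)=\mu t-O(l^3). \tag{8}$$

If the safeguard takes over, the next $n$ iterations of the phase gain at least $\bar\mu n-c$. Summing over the phases gives
$$\log(1/\|v_k\|)\ge\min(\mu,\bar\mu)\,k-O(\log^4k).$$
The proposal at iteration $k$ has $\chi(\theta)\le k\chi_1$. Since the residual decays exponentially, the safeguard acts only finitely many times. Thus (8) holds throughout every late phase, and summing again gives
$$\|v_k\|\le\rho^k\exp\big(O(\log^4k)\big).$$
Finally, Lemma 1(b) gives $\|z_k-z_*\|\le\chi_1\sum_{n\ge0}(k+n)\|v_{k+n}\|$. This sum obeys a bound of the same form, because $\log^4(k+n)\le8\log^4k+8\log^4(1+n)$.

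(c) If the benchmark equals $1$, the claim follows from (a). Otherwise, take any schedule with a rate $\rho$ at $z_*$, and let $\rho'\in(\rho,1)$. By Lemma 3(d), some periodic schedule with rational entries has rate $\rho'$ at $z_*$. It can be chosen constant if the original schedule is constant. By (b), the upper limit is at most $\rho'$. Take the infimum over $\rho'$ and over the schedules. ∎

**Remark 1.** On every quadratic problem with a saddle point, the list of constant rational schedules already gives a rate at most $\inf_\theta\varrho(\theta)$. The infimum is over both the ratio and the product of the step sizes, and no assumption on the principal eigenvalues is needed. With the periodic list, Algorithm 2 converges R-superlinearly on the problem of Proposition 3.

**Remark 2.** Parts (b) and (c) are asymptotic. A good schedule may come late in the list, and poor reference step sizes may keep the safeguard in action for a long time. In the next section, the dependence on the position in the list becomes explicit and the speed of the reference step sizes drops out.

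## 5. A bound on the number of iterations

We now start every trial from the pair with the smallest residual found so far. A bad trial then costs time but never accuracy. The candidates may be arbitrary procedures, for instance other variants of PDHG or adaptive heuristics.

As a fallback we use Halpern's iteration for $T=T_{\bar\theta}$:
$$u_0=z_0,\qquad u_{n+1}=\tfrac1{n+2}u_0+\tfrac{n+1}{n+2}Tu_n .$$
Lieder [Lie21] proved that $\|u_n-Tu_n\|\le2\|u_0-u_*\|/(n+1)$ for any nonexpansive map $T$ on a Hilbert space and any fixed point $u_*$. We apply this in the norm of $V_{\bar\theta}$. By (3), $K$ evaluations of $T$ then give a pair with residual at most $D_0/K$, where
$$D_0=2(L_f+\|V_{\bar\theta}\|)\,\|V_{\bar\theta}^{-1}\|^{1/2}\operatorname{dist}_{V_{\bar\theta}}(z_0).$$

> **Algorithm 3: Monitoring from the best iterate**
>
> Obtain a first pair by one reference step from $z_0$. For $l=0,1,\dots$, with $K=2^l$:
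>
> 1. Run Algorithm 1 with budget $K$, the current pair being the best one so far. Use all tests $(j,b)$ with $b\in\{1,2,4,\dots\}$ and $(jb)^2\le K$. The floor of $(j,b)$ is $(jb)^2/K$.
> 2. If step 1 has not halved the best residual, run Halpern's iteration from $z_0$ for $K$ evaluations. Keep its last pair if it is better.

Let $R_0$ be the residual of the first pair, and $R_k$ the best residual after $k$ further iterations. Discarded iterations are counted. Put $\omega(t)=\sqrt t\,\log^2(2+t)$.

**Theorem 2.** *Algorithm 3 has the following properties, where $C$ is an absolute constant.*

*(a) For any list of candidates, $R_k\le8D_0/k$ for all $k\ge1$.*

*(b) Suppose that candidate $j_*$ satisfies*
$$\|v_n\|\le e^{c-\mu n}\|v\|\qquad\text{for all }n\ge1 \tag{9}$$
*from every pair with $\|v\|\le R_0$, where $c\ge1$ and $0<\mu\le1$. Then for all $k$,*
$$\log(R_0/R_k)\ge\mu k-C\big(\omega(\mu k)+(j_*c)^2\big). \tag{10}$$
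*In particular, for $\Lambda=\log(R_0/\epsilon)\ge0$, a residual at most $\epsilon$ is reached within*
$$\frac1\mu\Big(\Lambda+C\sqrt\Lambda\,\log^2(2+\Lambda)+C(j_*c)^2\Big)\quad\text{iterations.} \tag{11}$$

*Proof.* (a) Let $R^{(l)}$ be the best residual at the start of phase $l$. Then $R^{(0)}\le D_0$ and $R^{(l+1)}\le\max(R^{(l)}/2,\,D_0/2^l)$. By induction, $R^{(l)}\le2D_0/2^l$. Phase $l$ ends before iteration $2^{l+2}$, which proves (a).

(b) Let $b_*$ be the power of two in $[c,2c)$. Consider a phase with $W:=\mu K\ge(j_*b_*)^2$, and its first $t\le K$ iterations. Lemma 4 applies. We claim that the logarithm of the best residual decreases by at least
$$\mu t-\psi(W),\qquad\text{where }\psi(W)=6\sqrt W\,(9+\log_2W)^2. \tag{12}$$

*Loss of one trial.* A trial of length $n$ decreases this logarithm by some $\hat G\ge\max(0,G_{n-1},G_n)$. Call $\mu n-\hat G$ its loss. Only slow trials can have a positive loss. If $n\ge2$, then $\hat G\ge\nu(n-1)-2b$. As $\nu\ge\mu$ and $\hat G\ge0$, we get in all cases
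$$\mu n-\hat G\le\mu(1+2b/\nu). \tag{13}$$

*Loss of one test.* For a test $(j,b)$, put $a=\max(\mu,(jb)^2/K)\le1$. All its trials have $\nu\ge a$, so its first and last slow trials lose at most $3\mu b/a$ each.

Its other slow trials have $\xi<b$ and $\nu\ge\max(a,\xi)$. By (13), each loses at most $3\mu b/\max(a,\xi)$. By Lemma 4(b), those with $\xi\ge a$ lose at most $6\mu b/a$ together, and at most $1+\log_2(aK)$ of them have $\xi<a$. The loss of the test is thus at most
$$\frac{3\mu b}{a}\big(5+\log_2(aK)\big)=3Wb\,\phi\big(\max(W,(jb)^2)\big),\qquad\text{where }\phi(u)=\frac{5+\log_2u}{u}.$$

*Sum over the tests.* For $u\ge W\ge1$ we have $\phi(u)\le\phi(W)(W/u)^{2/3}$. Indeed, $(u/W)^{1/3}\ge1+\frac13\log(u/W)$ and $5/3>1/\log2$. The total loss is therefore at most $3(5+\log_2W)S$, where
$$S=\sum_{b=1,2,4,\dots}\ \sum_{j\ge1}b\,\min\Big\{1,\Big(\frac{\sqrt W}{jb}\Big)^{4/3}\Big\}.$$
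At most $1+\frac12\log_2W$ values of $b$ satisfy $b\le\sqrt W$. For each of them, the inner sum is at most
$$\int_0^\infty\min\{1,(\sqrt W/u)^{4/3}\}\,du=4\sqrt W .$$
For $b>\sqrt W$, the inner sum is at most $4\sqrt W(\sqrt W/b)^{1/3}$, and these terms add up to at most $20\sqrt W$. So $S\le\sqrt W(24+2\log_2W)$, and (12) follows.

*Sum over the phases.* Let $W_0$ be an absolute constant such that $W-\psi(W)\ge\log2$ for $W\ge W_0$. Let $l_0$ be the first index with $\mu2^{l_0}\ge\max(W_0,4j_*^2c^2)$, so that $\mu2^{l_0}=O((j_*c)^2)$. The earlier phases use at most $2^{l_0+1}$ iterations, and (10) holds during them because $R_k\le R_0$.

By (12), each phase $l\ge l_0$ halves the residual in step 1, and so lasts exactly $2^l$ iterations. If iteration $k$ belongs to such a phase, then $2^l\le k+2^{l_0}$. Since $\psi(W/2)\le\psi(W)/\sqrt2$ for $W\ge2$, summing (12) gives
$$\log(R_0/R_k)\ge\mu(k-2^{l_0+1})-4\psi(\mu k+\mu2^{l_0}).$$
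Now $\psi=O(\omega)$ on $[1,\infty)$, $\omega(t+t')=O(\omega(t)+\omega(t'))$, and $\omega(t)=o(t)$ as $t\to\infty$. These facts give (10). They also show that the right-hand side of (10) is at least $\Lambda$ when
$$k=\big\lceil\mu^{-1}\big(\Lambda+C'\omega(\Lambda)+C'(j_*c)^2\big)\big\rceil$$
for a large enough absolute constant $C'$. After enlarging $C$, this proves (11). ∎

**Remark 3.** A user who knew $j_*$ in advance would get the bound $(\Lambda+c)/\mu$ from (9). So (11) has the same leading term, and the relative overhead does not depend on $\mu$.

For example, suppose that $T_\theta$ is a $\rho$-contraction in the norm of $V_\theta$. Lemma 1(b) and (3) give (9) with $\mu=\min(1,-\log\rho)$ and $c=1+\log\chi(\theta)$. If a geometric grid of ratios $\tau/\sigma$ is listed outward from the initial guess, then $j_*$ is only logarithmic in the error of that guess.

## 6. PURE-CD

For the coordinate method PURE-CD [AFC20], the rates of two step sizes are compared in [Fer24] through a statistical model, either independent log-normal or autoregressive. Theorem 2 holds path by path, so we need no such model.

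To turn PURE-CD with given step sizes into a candidate, count a fixed number of coordinate updates as one iteration, for instance one pass over the data. After each such block, apply one reference PDHG step to a copy of the iterate to obtain a pair. Every trial uses fresh randomness.

**Theorem 3.** *Run Algorithm 3 with random candidates. Then $R_k\le8D_0/k$ on every path. Suppose moreover that candidate $j_*$ satisfies*
$$\mathbb E\|v_n\|\le e^{c-\mu n}\|v\|\qquad\text{for all }n\ge1$$
*from every pair with $\|v\|\le R_0$, where $c\ge1$ and $0<\mu\le1$. Then for every $\eta\in(0,1)$, with probability at least $1-\eta$, for all $k\ge1$,*
$$\log(R_0/R_k)\ge\mu k-C\Big(\omega(\mu k)+j_*^2\big(c+\log(4k^4/\eta)\big)^2\Big).$$
*In particular, $\limsup_kR_k^{1/k}\le e^{-\mu}$ almost surely.*

*Proof.* The first claim is Theorem 2(a). Suppose that a trial of candidate $j_*$ begins at iteration $i\ge1$, and imagine it continued forever. Conditionally on the past, Markov's inequality gives
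$$\mathbb P\Big(G_n<\mu n-c-\log\frac{4i^2n^2}{\eta}\Big)\le\frac{\eta}{4i^2n^2}.$$
These probabilities sum over $i$ and $n$ to less than $\eta$. Outside the union of these events, for every $k$, the trials of $j_*$ satisfy (9) during the first $k$ iterations, with $c$ replaced by $c+\log(4k^4/\eta)$. The proof of (10) at time $k$ uses (9) only during those iterations, so the bound follows. Letting $\eta\to0$ gives the last claim. ∎

**Remark 4.** Theorem 2 of [Fer24] needs $O(\epsilon^{-1-\alpha})$ iterations, with $\alpha>0$ and under a boundedness assumption, to bring the self-centered smoothed gap below $\epsilon$. For a pair, convexity gives $L(x,y')-L(x',y)\le\langle v,z-z'\rangle$. That gap, with smoothing parameter $\gamma$, is therefore at most $\|v\|^2/(2\gamma)$. With $\gamma$ of order $1/k$, Algorithm 3 thus needs $O(1/\epsilon)$ iterations, with no boundedness assumption. This worst-case bound comes from the deterministic fallback. It is the linear rate in Theorem 3 that comes from monitoring.

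## 7. Conclusion

Monitoring residual norms is enough to give PDHG the asymptotic rate of the best step size schedule, while the iterates converge on every problem that has a saddle point. If the method may return to its best iterate, the cost of not knowing the best candidate is a lower-order term in the number of iterations, for deterministic and randomized candidates alike.

These results concern the rules introduced here. They do not establish a speed-up for the particular heuristic of [Fer24]. Some questions remain.

- We have not optimized the constants, which are large, and we report no numerical experiments. The behavior of the rules at practical precisions remains to be evaluated.
- Algorithm 2 always has convergent iterates, and Algorithm 3 has the finite-time bound (11). We do not know whether one rule can have both properties.
- The bound (11) is relative to the candidates in the list. A finite-time comparison with all real step sizes would require a quantitative form of Lemma 3(d).
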